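\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Var{\mathrm{Var}}
\def\sd{\mathrm{sd}}
\def\Inf{\mathrm{Inf}}
\def\cP{\mathcal{P}}
\def\cJ{\mathcal{J}}
\def\eps{\epsilon}

\title{When the Higher-Order Kolmogorov-Smirnov Test\\ Beats Every Kernel and Graph Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Radon-Kolmogorov-Smirnov (RKS) test extends the $k$th-order
Kolmogorov-Smirnov test to $\R^d$. It detects differences of size $n^{-1/2}$ in
its own metric. We determine when kernel, energy and graph-based tests can do
the same. All of these threshold a quadratic polynomial in the sample labels.
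Even if the coefficients are arbitrary functions of the pooled data, the best
rate for such a test over bounded densities is $n^{-1/2}$ when $d<4k+2$,
$n^{-1/2}(\log n)^{3/4}$ when $d=4k+2$, and $n^{-(2k+2)/(d+2)}$ when $d>4k+2$.
We find the exact rate for every even degree $t$, with critical dimension
$t(2k+1)$. The lower bound follows from a general theorem that controls the
actual power of polynomial tests, under any calibration. We also determine the
cost of the RKS statistic. For $k\geq1$, the exponent of $n$ in the time needed
to compute it to statistical accuracy is $\max\{1,d/(2k+2)\}$, where the lower
bound assumes that Max-SAT requires exhaustive search.
\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}

Given independent samples $x_1,\ldots,x_n\sim P$ and $y_1,\ldots,y_n\sim Q$ on
the real line, the Kolmogorov-Smirnov (KS) test compares their averages over
step functions. \citet{wang2014} and \citet{sadhanala2019} replaced the steps by
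truncated powers of order $k$. The latter authors showed that the result is an
integral probability metric (IPM) over a higher-order total variation ball, and
that it can be computed in linear or nearly linear time. They left open a theory
of power and an extension to several dimensions.

\citet{paik2023} supplied the extension. For distributions on $\R^d$, let
\begin{equation}
\label{eq:rks}
\rho_k(P,Q)=\sup_{|w|=1,\;b\geq0}\;|Pg_{w,b}-Qg_{w,b}|,
\qquad g_{w,b}(x)=(w^\top x-b)_+^k,
\end{equation}
where $Pg=\int g\,dP$ and $a_+^0=1\{a\geq0\}$. The
\emph{Radon-Kolmogorov-Smirnov} (RKS) test rejects when $T=\rho_k(P_n,Q_n)$ is
large, with $P_n,Q_n$ the empirical distributions. For $d=1$ this is the
higher-order KS test. In general, $\rho_k$ is the IPM over a Radon total
variation ball, or equivalently over norm-constrained two-layer neural networks.

Both \citet{sadhanala2019} and \citet{paik2023} compare their test with kernel
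tests by simulation. Kernel statistics have closed forms, whereas $T$ requires a
nonconvex maximization when $d\geq2$. We therefore ask whether the maximization
yields power that no choice of kernel could provide, and how much it costs.

\paragraph{Tests of Bounded Degree.}
List the pooled sample in uniformly random order as $z=(z_1,\ldots,z_{2n})$. Let
$s_i=1$ if $z_i$ came from the first sample and $s_i=-1$ otherwise. We say that
a test has \emph{degree $t$} if it rejects when $q(s)>0$, where $q$ is a
polynomial of degree at most $t$ whose coefficients are arbitrary measurable
functions of $z$ and of independent auxiliary randomness.

Degree 2 already contains most of the standard multivariate tests. It includes
the maximum mean discrepancy (MMD) with any kernel \citep{gretton2012} and the
energy distance \citep{szekely2004}. It includes the edge counts
$\sum_{(i,j)\in E}(1-s_is_j)/2$ of the minimum spanning tree, nearest neighbor
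and cross-match tests \citep{friedman1979,schilling1986,rosenbaum2005}. The
kernel or graph may be chosen from the pooled sample by any method, at any
computational expense. A permutation threshold is a function of $z$, so it is
absorbed in the constant term of $q$.

\paragraph{The Critical Dimension.}
Let $\mu$ be the uniform distribution on the unit ball of $\R^d$. Fix $B\geq2$,
and let $\cP$ contain the distributions with density at most $B$ with respect to
$\mu$. Fix $\alpha\in(0,1/2)$. A test \emph{detects separation $\eps$} if, over
$P,Q\in\cP$, it rejects with probability at most $\alpha$ whenever $P=Q$, and at
least $1-\alpha$ whenever $\rho_k(P,Q)\geq\eps$. Let $r_t(n)$ be the infimum of
the separations detected by tests of degree $t$. The symbols $\lesssim,\asymp$
hide constants depending only on $d,k,t,B,\alpha$, and $c,C$ denote positive
constants of the same kind. All proofs are in the appendix.

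\begin{theorem}
\label{thm:main}
Fix $d\geq1$ and $k\geq0$. The RKS test detects a separation of order
$n^{-1/2}$, and no test improves on this order. For every even $t\geq2$, as
$n\to\infty$,
\begin{equation}
\label{eq:rate}
r_t(n)\asymp\eps_t(n):=
\begin{cases}
n^{-1/2} & d<t(2k+1),\\
n^{-1/2}(\log n)^{1-1/(2t)} & d=t(2k+1),\\
n^{-t(k+1)/(d+t)} & d>t(2k+1).
\end{cases}
\end{equation}
\end{theorem}

Thus a test of degree 2 can match the RKS test if and only if $d<4k+2$. Above
this dimension it needs on the order of $\eps^{-(d+2)/(2k+2)}$ observations,
where RKS needs $\eps^{-2}$. For halfspaces ($k=0$), the loss in separation is a
factor $(\log n)^{3/4}$ in the plane and is polynomial from $d=3$ on. For
rectified linear units ($k=1$), the corresponding dimensions are 6 and 7. No
fixed degree is adequate in all dimensions.

\paragraph{Motivating Example.}
A rough calculation explains the last exponent in \eqref{eq:rate}. Suppose the
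densities of $P,Q$ differ by an oscillation of constant height inside a slab of
width $h$, so that $\rho_k(P,Q)\asymp h^{k+1}$. The slab holds about $nh$ points
and has about $h^{-d}$ distinguishable positions. A statistic of degree $t$ can
score each position by a sum over the $t$-tuples of points in it. The true
position scores about $(nh)^t$, and each of the others contributes noise of size
$(nh)^{t/2}$. A polynomial can add these scores but cannot take their maximum.
The sum reveals the signal when $(nh)^t\gg h^{-d/2}(nh)^{t/2}$, that is, when
$h\gg n^{-t/(d+t)}$. The main difficulty is to show that no other polynomial
does better, even one designed after seeing $z$.

\paragraph{Summary of Contributions.}
\begin{itemize}
\item We bound the power of every test of degree $t$, against a general family
  of alternatives, in terms of entrywise powers of a Gram matrix (Theorem
  \ref{thm:general}). This gives the lower bounds in \eqref{eq:rate} with no
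  logarithmic slack.
\item We construct tests attaining \eqref{eq:rate}. For $t=2$, the rate is
  attained by an MMD that can be computed in $O(n\log n)$ time.
\item For $k\geq1$, we give an algorithm for the RKS statistic and a conditional
  lower bound with the same exponent (Theorem \ref{thm:comp}). The almost linear
  running time of the univariate test persists up to dimension $2k+2$, and under
  the hardness assumption no further.
\end{itemize}

\paragraph{Other Related Work.}
Kernel tests are minimax optimal against smooth alternatives separated in $L_2$
\citep{schrab2023,choi2026}. Limitations have been proved for particular
families of kernels in growing dimension \citep{ramdas2015,yan2022}, and for
graph tests against parametric local alternatives \citep{bhattacharya2019}. The
closest statistical result is that of \citet{green2024}. For the IPM over
functions of ordinary bounded variation, they show that a graph total variation
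test is optimal and that the $\chi^2$ test is not. Tests for spatially
inhomogeneous signals in white noise go back to \citet{lepski1999a}. In
regression, linear estimators are suboptimal over total variation classes
\citep{donoho1998} and their Radon analogs \citep{parhi2023}; see also the width
bounds of \citet{siegel2021}. Theorem \ref{thm:main} is a counterpart of those
results for two-sample testing.

Polynomial statistics are the subject of the low-degree method
\citep{kunisky2019}. That method compares the shift in the mean of a polynomial
with its null standard deviation, which does not by itself bound the power of a
threshold test. \citet{diakonikolas2025} proved lower bounds against polynomial
threshold tests for non-Gaussian component analysis. Like them, we show that
planting a signal rarely changes the sign of a polynomial. Here the degree is
restricted only in the labels, and we obtain the exact detection threshold.

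As for computation, \citet{paik2023} use gradient methods with no guarantee of
reaching the maximum. For $k=0$, \citet{matheny2021} approximate $T$ within
$\eps$ in time about $n+\eps^{-d}$, and prove conditional lower bounds for
related planar problems. \citet{jacobs2025} treat the KS distance based on
orthants.

\paragraph{Outline.}
Section \ref{sec:lower} contains the lower bounds on power, and Section
\ref{sec:upper} the matching tests. Section \ref{sec:comp} concerns computation,
and Section \ref{sec:discussion} discusses the scope of the results.

\section{LOWER BOUNDS}
\label{sec:lower}

\subsection{A General Bound on Power}

In this subsection $\mu$ may be any probability measure. Let $\Theta$ be a
finite set, and let $f_\theta$, $\theta\in\Theta$, satisfy $\mu f_\theta=0$ and
$|f_\theta|\leq1/2$. Consider the alternatives
$$
dP_\theta=(1+f_\theta)\,d\mu,\qquad dQ_\theta=(1-f_\theta)\,d\mu .
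$$
Write $\E_\theta$ for the uniform average over $\Theta$. For a matrix $H$ indexed
by $\Theta$, let $\|H\|$ denote its spectral norm divided by $|\Theta|$. We use
$\circ$ for entrywise products and powers. Set
$\Gamma_{\theta\theta'}=n\,\mu(f_\theta f_{\theta'})$, and
\begin{equation}
\label{eq:gamma}
\gamma_0=\sup_x\E_\theta|f_\theta(x)|,\qquad
\gamma_r=\|\Gamma^{\circ r}\|\;\;(r\geq1),\qquad
\gamma=\sum_{r=0}^t(1+\log|\Theta|)^{t-r}\gamma_r .
\end{equation}

\begin{theorem}
\label{thm:general}
Fix $t\geq1$. Consider a test whose decision is a function of $z$, auxiliary
randomness, and the decisions of $L\geq1$ tests of degree $t$. Then
$$
\big|\E_\theta\,\P_{P_\theta,Q_\theta}(\mathrm{reject})
-\P_{\mu,\mu}(\mathrm{reject})\big|\leq C_t\,L\,\gamma^{1/(32t)},
$$
where $C_t$ depends only on $t$.
\end{theorem}

The proof couples the null and the alternative so that they share the pooled
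sample and most of the labels. It uses two lemmas. The first implies that, for a
typical pooled sample, the change of labels moves \emph{every} polynomial by a
small fraction of its standard deviation. For a vector $a$ and an index set $U$,
write $a^U=\prod_{i\in U}a_i$.

\begin{lemma}
\label{lem:operator}
Let $X_i,X_i'$, $i=1,\ldots,n$, be independent draws from $\mu$, and let
$F_i(\theta)=f_\theta(X_i)-f_\theta(X_i')$. Let $\Lambda$ be the smallest number
such that, for all real coefficients $c_U$,
$$
\E_\theta\bigg(\sum_{1\leq|U|\leq t}c_UF^U(\theta)\bigg)^2
\leq\Lambda\sum_Uc_U^2 .
$$
Then $\E\Lambda\leq C_t\gamma$.
\end{lemma}

A small move could still change the sign of a polynomial that concentrates near
zero. The second lemma excludes this once a few labels have been revealed. It is
a variant of the regularity lemma of \citet{diakonikolas2010}, and we give a
short proof of the form we need.

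\begin{lemma}
\label{lem:tree}
Let $q$ be a polynomial of degree at most $t$ on $\{-1,1\}^n$, let $\sigma$ be
uniform on this cube, and let $0<\tau\leq1/4$. There is a decision tree that
adaptively reads at most $C_t\tau^{-3}$ coordinates of $\sigma$, such that
$$
\P\big(|q(\sigma)|<\tau\,\sd(q_*)\big)\leq C_t\tau^{1/(8t)} .
$$
Here $q_*$ is the polynomial obtained from $q$ by fixing the coordinates read,
and $\sd(q_*)$ is its standard deviation over the remaining coordinates.
\end{lemma}

\subsection{Ridge Alternatives}

We apply Theorem \ref{thm:general} to ridgelets \citep{candes1999}, which are
oscillations concentrated near a hyperplane. Above the critical dimension, one
scale suffices. At the critical dimension, we superpose about $\log n$ scales
around a common hyperplane.

\begin{proposition}
\label{prop:lower}
Fix $t\geq1$ and $d\geq t(2k+1)$. For all large $n$ and all $0<\kappa\leq c$,
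there is a family $(f_\theta)$ as above with
$$
\min_\theta\rho_k(P_\theta,Q_\theta)\geq c\kappa\,\eps_t(n)
\quad\text{and}\quad
\gamma\leq C(\kappa^{2t}+n^{-c}).
$$
\end{proposition}

\begin{remark}
In these dimensions, at separation $o(\eps_t(n))$, the worst-case power of any
test of degree $t$ is at most its level plus $o(1)$. The alternatives responsible
have smooth densities between $1/2$ and $3/2$ with respect to $\mu$.
\end{remark}

\begin{remark}
Aggregating over bandwidths or kernels, as in \citet{schrab2023}, does not change
the exponent. If $L=n^{o(1)}$ tests are combined, take $\kappa=cL^{-16}$. Theorem
\ref{thm:general} then rules out detection at a separation
$\eps_t(n)n^{-o(1)}$.
\end{remark}

\section{MATCHING TESTS}
\label{sec:upper}

\subsection{Replacing the Supremum by a Power Mean}

Let $t$ be even, let $\Delta=P-Q$, and let $\pi$ be a measure on a family of
functions $g$. Define
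$$
V=\int(\Delta g)^t\,d\pi(g),\qquad
K(a_1,\ldots,a_t)=\int g(a_1)\cdots g(a_t)\,d\pi(g).
$$
All such integrals converge absolutely for the measures we use. Let $\hat K_r$ be
the average of $K$ over tuples made of $r$ distinct observations from the first
sample and $t-r$ distinct observations from the second. Then
$$
\hat V=\sum_{r=0}^t\binom tr(-1)^{t-r}\hat K_r
$$
is unbiased for $V$. It has degree at most $t$ in the labels, because membership
in either sample is an affine function of $s_i$. For $t=2$ it is the unbiased MMD
statistic with kernel $K$. Unbiased estimation of even powers of norms is a
classical device; see \citet{lepski1999b}.

\begin{lemma}
\label{lem:ustat}
Let $\nu\geq\mu$ be a measure, and let $S\geq\|K\|_{L_2(\nu^t)}$. There are
constants $C_1,C_2$ such that, for $P,Q\in\cP$, the test that rejects when
$\hat V>C_1n^{-t/2}S$ has level $\alpha$, and has power at least $1-\alpha$
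whenever $V\geq C_2n^{-t/2}S$.
\end{lemma}

A suitable mixture of ridgelets over scales gives the upper bound in
\eqref{eq:rate}.

\begin{proposition}
\label{prop:upper}
For all $d\geq1$, $k\geq0$ and even $t\geq2$, some test of the form in Lemma
\ref{lem:ustat} detects separation $C\eps_t(n)$.
\end{proposition}

\subsection{A Nearly Linear-Time Kernel Test}

For $t=2$, ridgelets can be replaced by piecewise polynomials. Let
$h_j=2^{-j}$. Let $\Pi_j$ be the orthogonal projection in $L_2([-1,1]^d)$ onto
the functions that are polynomials of degree at most $k$ on each dyadic cube of
side $h_j$, and set $\Pi_{-1}=0$. Choose $J$ with $h_J\asymp n^{-2/(d+2)}$.
Identifying each projection with its kernel, define
\begin{equation}
\label{eq:kernel}
K=\sum_{j=0}^Jh_j^{k+1/2+d/4}\,(\Pi_j-\Pi_{j-1}).
\end{equation}

\begin{proposition}
\label{prop:fast}
The MMD test with kernel \eqref{eq:kernel} detects separation $C\eps_2(n)$. Its
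statistic can be computed in $O(n\log n)$ arithmetic operations.
\end{proposition}

\begin{remark}
The case $d=1$ is below the critical dimension for every $k$. So, over $\cP$, the
univariate higher-order KS test has no advantage in rate over a well-chosen MMD.
\end{remark}

\section{COMPUTATION}
\label{sec:comp}

An approximation to $T$ has the same limiting null distribution as $T$ if its
error is $o(n^{-1/2})$, so this is the accuracy of interest. Our lower bound uses
the following \emph{Max-SAT hypothesis}, which is implied by the randomized
strong exponential time hypothesis. For every $\delta>0$ there is an $A$ such
that no randomized algorithm, given $v$ Boolean variables and at most $v^A$
clauses, finds the largest number of simultaneously satisfiable clauses in time
$O(2^{(1-\delta)v})$. Randomized algorithms are required to succeed with
probability at least $2/3$.

\begin{theorem}
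\label{thm:comp}
Fix $d\geq1$, $k\geq1$ and $\delta>0$. Let the input be two arbitrary samples of
size $n$ in the unit ball.
\begin{enumerate}
\item[(a)] A randomized algorithm computes $T$ within $\eps$ in time
  $O(n+\eps^{-\max\{2,\,d/(k+1)\}-\delta})$.
\item[(b)] If $d>2k+2$, then under the Max-SAT hypothesis no randomized algorithm
  computes $T$ within $n^{-1/2}$ in time $O(n^{d/(2k+2)-\delta})$.
\end{enumerate}
\end{theorem}

The algorithm alternates cuttings and subsampling, following the case $k=0$ in
\citet{matheny2021}. The gain comes from making the cells small in diameter as
well as rarely crossed. On a cell of diameter $h$ that is crossed by a fraction
$h$ of the data, the criterion is within $O(h^{k+1})$ of a polynomial.

For $k\geq1$, Theorems \ref{thm:main} and \ref{thm:comp} give the following
picture. Running times are stated up to arbitrarily small powers of $n$.

\begin{center}
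\begin{tabular}{l|l|l|l}
Dimension & RKS time & RKS rate & Best rate of degree 2\\ \hline
$d\leq2k+2$ & $n$ & $n^{-1/2}$ & $n^{-1/2}$\\
$2k+2<d<4k+2$ & $n^{d/(2k+2)}$ & $n^{-1/2}$ & $n^{-1/2}$\\
$d=4k+2$ & $n^{d/(2k+2)}$ & $n^{-1/2}$ & $n^{-1/2}(\log n)^{3/4}$\\
$d>4k+2$ & $n^{d/(2k+2)}$ & $n^{-1/2}$ & $n^{-(2k+2)/(d+2)}$
\end{tabular}
\end{center}

\section{DISCUSSION}
\label{sec:discussion}

When $d\geq4k+2$, the maximization in the RKS test provides power that no kernel
or graph built from the pooled sample can reproduce. A kernel that is trained on
the labels, for instance on a held-out part of the data, falls outside the class
of degree 2 tests. Theorem \ref{thm:main} shows that in these dimensions a
rate-optimal MMD test must select its kernel using the labels.

The extra power has a computational price. For $k\geq1$ and $d>4k+2$, detecting
separation $\eps$ by the RKS test takes about $\eps^{-2}$ observations and
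$\eps^{-d/(k+1)}$ time. The kernel \eqref{eq:kernel} takes about
$\eps^{-(d+2)/(2k+2)}$ of each. The first is preferable when data are scarce, and
the second when time is.

We have treated fixed dimension, bounded support and equal sample sizes. The
thresholds in Section \ref{sec:upper} depend on the density bound $B$, and we
have not determined $r_t(n)$ without such a bound. Theorem \ref{thm:comp}(b)
concerns the value of $T$ on worst-case samples. It leaves open whether some
other fast test, of degree higher than 2, attains the rate $n^{-1/2}$ when
$d\geq4k+2$.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:operator}}

Regard $F^U$ as a vector indexed by $\Theta$. Then
$\Lambda=\|\sum_{1\leq|U|\leq t}F^U(F^U)^\top\|$, and it suffices to treat each
size $|U|=m\leq t$ separately. Color the indices independently and uniformly with
$m$ colors, and let $A_j$ be the sum of $F_iF_i^\top$ over the indices of color
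$j$. A set of size $m$ receives all the colors with probability $m!/m^m$, so
$$
\sum_{|U|=m}F^U(F^U)^\top=\frac{m^m}{m!}\,
\E_{\mathrm{colors}}[A_1\circ\cdots\circ A_m].
$$
Fix the coloring. The $A_j$ are then independent, and $\E A_j$ is $\Gamma$ times a
number in $[0,2]$.

We use the matrix Chernoff inequality \citep[Theorem 5.1.1]{tropp2015}: for
independent positive semidefinite matrices $W_i$ indexed by $\Theta$, with
$\|W_i\|\leq R$,
$$
\E\Big\|\sum_iW_i\Big\|\leq2\Big\|\sum_i\E W_i\Big\|+R\log|\Theta| .
$$
Define $a(r,j)=\E\|\Gamma^{\circ r}\circ A_1\circ\cdots\circ A_j\|$ for
$r+j\geq1$, so that $a(r,0)=\gamma_r$, and set $a(0,0)=2\gamma_0$. We claim that
\begin{equation}
\label{eq:recursion}
a(r,j)\leq4a(r+1,j-1)+a(r,j-1)\log|\Theta|,\qquad j\geq1 .
\end{equation}
If $r+j\geq2$, condition on
$H=\Gamma^{\circ r}\circ A_1\circ\cdots\circ A_{j-1}$, which is positive
semidefinite by the Schur product theorem. The matrix $H\circ A_j$ is a sum of
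independent terms $\mathrm{diag}(F_i)\,H\,\mathrm{diag}(F_i)$. Each has norm at
most $\|H\|$, as $|F_i|\leq1$, and the mean of the sum has norm at most
$2\|H\circ\Gamma\|$. This gives \eqref{eq:recursion}. If $(r,j)=(0,1)$, use
instead $\|F_iF_i^\top\|=\E_\theta F_i^2\leq\E_\theta|F_i|\leq2\gamma_0$.
Iterating \eqref{eq:recursion} yields
$a(0,m)\leq C_t\sum_{r=0}^m(1+\log|\Theta|)^{m-r}\gamma_r\leq C_t\gamma$.

\subsection{Proof of Lemma \ref{lem:tree}}

Write $q(\sigma)=\sum_S\hat q_S\sigma^S$ and
$\Inf_i(q)=\sum_{S\ni i}\hat q_S^2$. We use two standard facts about polynomials
of degree at most $t$. First, $\E q^4\leq9^t(\E q^2)^2$
\citep[Chapter 9]{odonnell2014}. Second,
\begin{equation}
\label{eq:anti}
\max_i\Inf_i(q)\leq\tau\Var(q)\quad\Longrightarrow\quad
\P\big(|q|<\tau\,\sd(q)\big)\leq C_t\tau^{1/(8t)} .
\end{equation}
Indeed, under this condition, replacing the signs by standard Gaussians changes
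the distribution function of $q$ by at most $C_t\tau^{1/(8t)}$
\citep[Theorem 2.1]{mossel2010}. For Gaussians, the probability is at most
$C_t\tau^{1/t}$ \citep{carbery2001}.

Build the tree as follows. If the current restriction $q'$ satisfies
$$
\max_i\Inf_i(q')\leq\tau\Var(q')\quad\text{or}\quad\Var(q')\leq\tau(\E q')^2,
$$
stop. Otherwise read a coordinate of largest influence. At a stopping node, the
conditional probability that $|q'|<\tau\,\sd(q')$ is at most $C_t\tau^{1/(8t)}$.
This follows from \eqref{eq:anti} in the first case and from Chebyshev's
inequality in the second.

It remains to bound the stopping depth $D$. We may assume $q\neq0$. At a node
where we continue, the coordinate read has influence at least
$\tau^2\E(q')^2/2$. Reading a coordinate lowers the total influence
$\sum_i\Inf_i$, in expectation, by exactly the influence of that coordinate. The
total influence starts at no more than $t\,\E q^2$ and stays nonnegative. Hence,
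with $D_0=\lceil4t/\tau^2\rceil$,
$$
t\,\E q^2\geq\frac{\tau^2}2\sum_{j=0}^{D_0-1}\E[q^21\{D>j\}]
\geq2t\,\E[q^21\{D\geq D_0\}].
$$
So $\E[q^21\{D<D_0\}]\geq\E q^2/2$. By Cauchy-Schwarz and the fourth moment
bound, $\P(D<D_0)\geq9^{-t}/4$. The same argument applies from every node, so
$\P(D\geq jD_0)\leq(1-9^{-t}/4)^j$. Truncating the tree at depth
$\lceil1/\tau\rceil D_0$ therefore affects an event of probability at most
$C_t\tau$.

\subsection{Proof of Theorem \ref{thm:general}}

We may assume $0<\gamma\leq4^{-4}$. Put $\tau=\gamma^{1/4}$.

\paragraph{Coupling.}
Draw $X_i,X_i'$ as in Lemma \ref{lem:operator}. Independently, draw a uniform
$\theta\in\Theta$ and uniform signs $\sigma_1,\ldots,\sigma_n$. Independently for
each $i$, set $\sigma_i'=\mathrm{sign}(F_i)$ with probability $|F_i|$, and
$\sigma_i'=\sigma_i$ otherwise, where $F_i=F_i(\theta)$. A vector of signs defines
two samples: take $(x_i,y_i)=(X_i,X_i')$ if the $i$th sign is positive, and
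$(X_i',X_i)$ if it is negative. The signs $\sigma$ give exactly the null $P=Q=\mu$.

The signs $\sigma'$ give nearly the alternative. Fix $\theta$ and write
$f=f_\theta$. The pairs $(x_i,y_i)$ are independent with density $1+f(x)-f(y)$
with respect to $\mu\otimes\mu$. Their density with respect to
$P_\theta\otimes Q_\theta$ is thus $1+a(x)b(y)$, where $a=f/(1+f)$ and
$b=f/(1-f)$. We have $P_\theta a=Q_\theta b=0$, and both $P_\theta a^2$ and
$Q_\theta b^2$ are at most $\mu|f|\leq1/2$. The law of $(z,s)$ is unchanged if we
permute the $y_i$ at random. After doing so, the likelihood ratio with respect to
$P_\theta^n\otimes Q_\theta^n$ is
$$
\sum_{r=0}^n\binom nr^{-1}\sum_{|S|=|U|=r}\;
\prod_{i\in S}a(x_i)\prod_{i\in U}b(y_i).
$$
The terms are orthogonal, so its second moment is
$\sum_{r=0}^n(P_\theta a^2\,Q_\theta b^2)^r\leq1+2(\mu|f|)^2$. (This calculation
is familiar from the broken sample problem; see \citealt{bai2005}.) The law of
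$(z,s)$ produced by $\sigma'$ is therefore within total variation distance
$\mu|f|$ of its law under $(P_\theta,Q_\theta)$. Averaged over $\theta$, this
error is at most $\gamma_0$.

Under both sign vectors, form $z$ by applying the same uniform permutation to
$(X_1,X_1',\ldots,X_n,X_n')$. Let $\omega$ comprise these points, the permutation
and the auxiliary randomness. Then $\omega$, $\theta$ and $\sigma$ are
independent. The labels of $X_i,X_i'$ are the $i$th sign and its negative. So,
given $\omega$, each of the $L$ tests thresholds a fixed polynomial $q$ of degree
at most $t$ in the signs. By a union bound, it suffices to show that
\begin{equation}
\label{eq:flip}
\P\big(1\{q(\sigma)>0\}\neq1\{q(\sigma')>0\}\big)\leq C_t\gamma^{1/(32t)} .
\end{equation}

\paragraph{Polynomials move little.}
Let $\zeta_i=\sigma_i'-F_i$. Given $\omega,\theta$, the pairs
$(\sigma_i,\zeta_i)$ are independent and centered, with $\E\zeta_i^2\leq1$ and
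$\E\zeta_i\sigma_i=1-|F_i|$. Substituting $\sigma'=\zeta+F$ into the multilinear
form of $q$ gives
$$
q(\sigma')-q(\sigma)=\sum_S\bigg[\hat q_S(\zeta^S-\sigma^S)
+\zeta^S\sum_{U\neq\emptyset,\;U\cap S=\emptyset}\hat q_{S\cup U}F^U\bigg].
$$
The brackets for different $S$ are orthogonal. Moreover
$$
\E(\zeta^S-\sigma^S)^2\leq2-2\prod_{i\in S}(1-|F_i|)\leq2\sum_{i\in S}|F_i|,
$$
which has average at most $4|S|\gamma_0$ over $\theta$. Apply the definition of
$\Lambda$ to each inner sum. Every nonconstant coefficient of $q$ appears in at
most $2^t$ of these sums, so
\begin{equation}
\label{eq:move}
\E\big[(q(\sigma')-q(\sigma))^2\mid\omega\big]
\leq(8t\gamma_0+2^{t+1}\Lambda)\,\Var(q).
\end{equation}
This holds for every polynomial of degree at most $t$.

\paragraph{Signs rarely change.}
Given $\omega$, run the tree of Lemma \ref{lem:tree} on $\sigma$. Consider three
events.
\begin{enumerate}
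\item[(i)] $|q(\sigma)|<\tau\,\sd(q_*)$. This has probability at most
  $C_t\tau^{1/(8t)}$.
\item[(ii)] $\sigma'$ and $\sigma$ differ at a coordinate that was read. Given
  $\omega,\sigma$, each coordinate changes with probability at most
  $\E_\theta|F_i|\leq2\gamma_0$. So this has probability at most
  $C_t\gamma_0\tau^{-3}$.
\item[(iii)] $\sd(q_*)>0$ and $|q_*(\sigma')-q_*(\sigma)|\geq\tau\,\sd(q_*)$.
  Conditioning on the leaf reached does not alter the joint law of $\theta$ and
  the unread pairs $(\sigma_i,\sigma_i')$. Hence \eqref{eq:move} applies to
  $q_*$. By Markov's inequality and Lemma \ref{lem:operator}, this has
  probability at most $C_t\gamma\tau^{-2}$.
\end{enumerate}
Outside these events, either $q(\sigma')=q(\sigma)$ or
$|q(\sigma')-q(\sigma)|<|q(\sigma)|$. This proves \eqref{eq:flip}.

\subsection{Statement and Proof of Lemma \ref{lem:gram}}

From now on $\mu$ is uniform on the ball and $h_j=2^{-j}$. For
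$\theta=(u,b)\in\R^{d-1}\times\R$, let
$$
\ell_\theta(x)=x_1+u^\top(x_2,\ldots,x_d)-b .
$$
By scaling $w$ so that its largest coordinate is $\pm1$, we obtain
\begin{equation}
\label{eq:chart}
\rho_k(P,Q)=\max_O\;\sup_{\theta\in\Theta_0}\;
\frac{|\int\ell_\theta(Ox)_+^k\,d\Delta(x)|}{(1+|u|^2)^{k/2}},
\qquad\Theta_0=[-1,1]^{d-1}\times[0,d].
\end{equation}
Here $O$ ranges over $2d$ signed permutation matrices, one moving each of
$\pm x_1,\ldots,\pm x_d$ to the first position.

Fix a radial Schwartz function $\nu\geq0$ that dominates the density of $\mu$ and
whose Fourier transform is supported in the unit ball. A large multiple of the
squared Fourier transform of a narrow radial bump will do. Write
$\langle f,g\rangle=\int fg\,\nu\,dx$. Call real Schwartz functions $\phi_j$ on
$\R$ \emph{profiles} if $|\phi_j(y)|\lesssim(1+|y|/h_j)^{-2}$ and $\hat\phi_j$ is
supported in $\{2^{j-1}\leq|\xi|\leq2^{j+1}\}$, or in $[-2,2]$ when $j=0$. Set
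$$
G_{jj'}(\theta,\theta')=\langle\phi_j(\ell_\theta),\phi_{j'}(\ell_{\theta'})\rangle,
\qquad m_j(\theta)=\int|\phi_j(\ell_\theta)|\,\nu\,dx .
$$

\begin{lemma}
\label{lem:gram}
For any profiles, the following hold.
\begin{enumerate}
\item[(i)] $G_{jj'}(\theta,\theta')=0$ if $|j-j'|\geq3$, and also if $j'\geq1$ and
  $|u-u'|>2(1+|u|)h_{j'}$.
\item[(ii)] $m_j(\theta)\lesssim h_j$ and $\int m_j(\theta)\,db\lesssim h_j$.
\item[(iii)] If a measure $\beta$ on $\R$ gives mass $O(h_{j'})$ to every interval
  of length $h_{j'}$, then
  $\int|G_{jj'}(\theta,\theta')|^r\,d\beta(b')\lesssim h_{j'}m_j(\theta)^r$ for
  $1\leq r\leq t$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Fourier inversion, $G_{jj'}$ vanishes unless $|\xi(1,u)-\xi'(1,u')|\leq1$ for
some $\xi,\xi'$ in the supports of $\hat\phi_j,\hat\phi_{j'}$. This forces
$|\xi-\xi'|\leq1$ and $|\xi'||u-u'|\leq1+|u|$, which gives (i). Part (ii) follows
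from $\|\phi_j\|_{L_1(\R)}\lesssim h_j$, since $\nu$ has finite mass and bounded
one-dimensional marginals, and $|(1,u)|\geq1$. For (iii), note that
$|G_{jj'}|\lesssim m_j(\theta)$. Also
$\int|\phi_{j'}(y-b')|\,d\beta(b')\lesssim h_{j'}$ for all $y$, so that
$\int|G_{jj'}|\,d\beta(b')\lesssim h_{j'}m_j(\theta)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:lower}}

The distributional Fourier transform of $y_+^k$ is a nonzero multiple of
$\xi^{-k-1}$ away from the origin. Hence there is a real Schwartz function $\phi$
with $\hat\phi$ supported in $\{1\leq|\xi|\leq2\}$ and
$\int_0^\infty y^k\phi(y)\,dy=1$. All moments of $\phi$ vanish, and
$\phi_j(y)=\phi(y/h_j)$ are profiles. Choose a set of scales $\cJ$ and an
amplitude $a$ as follows.
\begin{itemize}
\item If $d>t(2k+1)$, take $\cJ=\{j\}$ with $h_j\asymp n^{-t/(d+t)}$, and
  $a=\kappa h_j^{k+1}$.
\item If $d=t(2k+1)$, let $\cJ$ consist of the multiples $j$ of 3 with
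  $n^{-1/4}\leq h_j^{k+1}\leq n^{-1/8}$. Then $|\cJ|\asymp\log n$. Take
  $a=\kappa n^{-1/2}|\cJ|^{-1/(2t)}$.
\end{itemize}
In both cases $a|\cJ|\asymp\kappa\eps_t(n)$ and
$\sum_{j\in\cJ}ah_j^{-k-1}\lesssim\kappa$. Let $\Theta$ be the grid of mesh
$\min_{j\in\cJ}h_j$ in $[0,1/2]^d$, so that $\log|\Theta|\lesssim\log n$. Define
$$
\tilde f_\theta=\sum_{j\in\cJ}ah_j^{-k-1}\phi_j(\ell_\theta),\qquad
f_\theta=\tilde f_\theta-\mu\tilde f_\theta .
$$
For small $\kappa$ we have $|f_\theta|\leq1/2$. Averaging over $b$ shows that
$\gamma_0\leq2\sup_x\E_\theta|\tilde f_\theta(x)|\lesssim\max_{j\in\cJ}h_j\lesssim n^{-c}$.

\paragraph{Separation.}
Let $p_u$ be the density of $\ell_{(u,0)}(x)$ for $x\sim\mu$. Uniformly over the
grid, it is bounded on $\R$, smooth on $[-3/4,3/4]$, and bounded below on
$[0,1/2]$. So for $b\in[0,1/2]$ and every real $y$, we have
$|p_u(b+y)-p_u(b)|\lesssim|y|$, and the Taylor polynomial of degree $k$ at $b$
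approximates $p_u(b+y)$ within $O(|y|^{k+1})$. By the choice of $\phi$,
$$
\mu\big[\phi_j(\ell_\theta)(\ell_\theta)_+^k\big]=h_j^{k+1}\big(p_u(b)+O(h_j)\big),
\qquad\mu\big[\phi_j(\ell_\theta)\big]=O(h_j^{k+2}).
$$
Thus $(P_\theta-Q_\theta)(\ell_\theta)_+^k=2a|\cJ|(p_u(b)+o(1))$. By
\eqref{eq:chart}, $\rho_k(P_\theta,Q_\theta)\gtrsim\kappa\eps_t(n)$.

\paragraph{The Gram matrix.}
Centering and passing from $\nu$ to $\mu$ both decrease $L_2$ norms. Hence, in the
semidefinite order, $\Gamma\preceq\tilde\Gamma$, where
$$
\tilde\Gamma_{\theta\theta'}=n\langle\tilde f_\theta,\tilde f_{\theta'}\rangle
=na^2\sum_{j\in\cJ}h_j^{-2k-2}G_{jj}(\theta,\theta').
$$
The cross terms vanish by Lemma \ref{lem:gram}(i). The Schur product theorem gives
$\Gamma^{\circ r}\preceq\tilde\Gamma^{\circ r}$. Bounding the spectral norm by the
largest absolute row sum, we get
$\gamma_r\leq\max_\theta\E_{\theta'}|\tilde\Gamma_{\theta\theta'}|^r$. Fix
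$\theta$ and $u'$. By Minkowski's inequality and Lemma \ref{lem:gram},
\begin{align*}
\E_{b'}|\tilde\Gamma_{\theta\theta'}|^r
&\lesssim(na^2)^r\bigg(\sum_{j\in\cJ}h_j^{1/r-(2k+1)}1\{|u-u'|\leq Ch_j\}\bigg)^r\\
&\lesssim(na^2)^r\sum_{j\in\cJ}h_j^{1-r(2k+1)}1\{|u-u'|\leq Ch_j\}.
\end{align*}
The second step is trivial for $r=1$. For $r\geq2$ the exponent is negative, so
the sum is geometric and comparable to its largest term. Each indicator has
average $O(h_j^{d-1})$ over $u'$. Therefore
$$
\gamma_r\lesssim(na^2)^r\sum_{j\in\cJ}h_j^{d-r(2k+1)},\qquad1\leq r\leq t .
$$
If $d>t(2k+1)$, the right side is
$\kappa^{2r}(nh_j)^rh_j^d\asymp\kappa^{2r}n^{-(t-r)d/(d+t)}$. If $d=t(2k+1)$, it
equals $\kappa^{2t}$ for $r=t$ and is $O(\max_{j\in\cJ}h_j)$ for $r<t$. In both
cases $\gamma_t\lesssim\kappa^{2t}$, and $\gamma_r\lesssim n^{-c}$ for $r<t$. The
term $r=t$ in \eqref{eq:gamma} carries no logarithm, so the result follows.

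\subsection{Proof of Lemma \ref{lem:ustat}}

Consider the U-statistic of order $t$ in the independent pairs $(x_i,y_i)$ with
kernel $\int\prod_{i=1}^t(g(x_i)-g(y_i))\,d\pi(g)$. Its average over all
permutations of the second sample is $\hat V$, so its variance is at least that
of $\hat V$. Hoeffding's variance formula gives
$$
\Var(\hat V)\lesssim\sum_{r=1}^tn^{-r}\,
\E\bigg(\int(\Delta g)^{t-r}\prod_{i=1}^r(g(x_i)-g(y_i))\,d\pi(g)\bigg)^2 .
$$
Expand the product into $2^r$ terms and use $P,Q\leq B\nu$. With inner products in
$L_2(\nu)$, the expectation is at most $(4B)^r$ times
$$
\iint(\Delta g\,\Delta g')^{t-r}\langle g,g'\rangle^r\,d\pi\,d\pi
\leq V^{2(t-r)/t}\bigg(\iint\langle g,g'\rangle^t\,d\pi\,d\pi\bigg)^{r/t}.
$$
Here we used H\"older's inequality and the fact that $t$ is even. The last double
integral equals $\|K\|_{L_2(\nu^t)}^2$. Hence
$$
\Var(\hat V)\lesssim\sum_{r=1}^tV^{2-2r/t}(n^{-t/2}S)^{2r/t}.
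$$
If $P=Q$, then $V=0$ and $\Var(\hat V)\lesssim n^{-t}S^2$. If $V\geq C_2n^{-t/2}S$
with $C_2\geq1$, then $\Var(\hat V)\lesssim C_2^{-2/t}V^2$. Apply Chebyshev's
inequality, choosing first $C_1$ and then $C_2$.

\subsection{Proof of Proposition \ref{prop:upper}}

Let $\psi(y)$ be $y_+^k$ times a smooth cutoff that equals 1 for $y\leq d$ and 0
for $y\geq2d$. Integration by parts gives
$|\hat\psi^{(i)}(\xi)|\lesssim(1+|\xi|)^{-k-1-i}$ for $i=0,1,2$. Split $\hat\psi$
by a smooth, even, dyadic partition of unity, and write
$\psi=\sum_{j\geq0}h_j^k\phi_j$. Then $|\hat\phi_j^{(i)}|\lesssim h_j^{1+i}$ on a
support of length $O(1/h_j)$, so $|y|^i|\phi_j(y)|\lesssim h_j^i$ for $i=0,2$.
Thus the $\phi_j$ are profiles, and the series converges in $L_1(\R)$. Define
$$
M_j=\max_O\sup_{\theta\in\Theta_0}\;h_j^k\bigg|\int\phi_j(\ell_\theta(Ox))\,d\Delta(x)\bigg| .
$$
As $P,Q$ have bounded densities, $M_j\lesssim h_j^{k+1}$. Choose $J$ with
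$h_J\asymp n^{-t/(d+t)}$. By \eqref{eq:chart},
\begin{equation}
\label{eq:three1}
\rho_k(P,Q)\lesssim\sum_{j=0}^JM_j+h_J^{k+1}.
\end{equation}

Put $e=t(2k+1)-d$ and $v_j=h_j^{-e/(4t)}$. Fix a real Schwartz function $\chi$ on
$\R^{d-1}$ that is at least 1 on $[-1,1]^{d-1}$ and has compactly supported
Fourier transform. Let $\pi$ give weight $v_j^th_j^{-d}\,d\theta$ to the function
$$
x\mapsto\chi(u)\,h_j^k\,\phi_j(\ell_\theta(Ox)),
$$
for each $O$, each $j\leq J$, and $\theta\in\R^d$. The integral of this function
against $\Delta$, viewed as a function $D$ of $\theta$, has Fourier transform
supported in a ball of radius $O(1/h_j)$. For such functions, Nikolskii's
inequality \citep[Section 1.3.2]{triebel1983} states that
$\|D\|_\infty^t\lesssim h_j^{-d}\|D\|_{L_t(\R^d)}^t$. Hence
\begin{equation}
\label{eq:three2}
V\gtrsim\sum_{j=0}^J(v_jM_j)^t .
\end{equation}
To bound the norm of $K$, the triangle inequality and the symmetry of $\nu$ let us
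consider only $O=I$. By Lemma \ref{lem:gram}, only pairs with $|j-j'|\leq2$
contribute. For these, $\iint G_{jj'}^t\,db\,db'\lesssim h_j^{t+1}$. Integrating
against $\chi(u)^t\chi(u')^t\,du\,du'$ over the region allowed by part (i) gives a
further factor $O(h_j^{d-1})$. So
\begin{equation}
\label{eq:three3}
\|K\|_{L_2(\nu^t)}^2\lesssim\sum_{j=0}^Jv_j^{2t}h_j^{-2d}h_j^{2kt}h_j^{t+d}
=\sum_{j=0}^Jh_j^{e/2}.
\end{equation}
Apply Lemma \ref{lem:ustat} with $S^2$ a large multiple of the last sum. The test
has power at least $1-\alpha$ unless $V\lesssim n^{-t/2}S$. In that case
\eqref{eq:three1}, \eqref{eq:three2} and H\"older's inequality give
$$
\rho_k(P,Q)\lesssim n^{-1/2}\bigg(\sum_{j=0}^Jh_j^{e/2}\bigg)^{1/(2t)}
\bigg(\sum_{j=0}^Jh_j^{e/(4(t-1))}\bigg)^{1-1/t}+h_J^{k+1}.
$$
If $e>0$, the first term is of order $n^{-1/2}$. If $e=0$, it is of order
$n^{-1/2}(\log n)^{1-1/(2t)}$. In both cases $h_J^{k+1}\lesssim n^{-1/2}$. If
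$e<0$, the first term is of order $n^{-1/2}h_J^{e/(2t)}\asymp h_J^{k+1}$. So the
right side is always $O(\eps_t(n))$, as required.

\subsection{Proof of Proposition \ref{prop:fast}}

The function $g=g_{w,b}$ is a polynomial on every cube of side $h_j$ except for
$O(h_j^{1-d})$ cubes, on which it is $O(h_j^k)$. Hence $g-\Pi_jg$ is supported on
a set of volume $O(h_j)$, with
$$
\|g-\Pi_jg\|_2\lesssim h_j^{k+1/2},\qquad\|g-\Pi_jg\|_1\lesssim h_j^{k+1}.
$$
Identify $\Delta$ with its Lebesgue density, which is bounded, and redefine
$M_j=h_j^{k+1/2}\|(\Pi_j-\Pi_{j-1})\Delta\|_2$. Decomposing $g$ along the
orthogonal projections $\Pi_j-\Pi_{j-1}$ gives \eqref{eq:three1}.

Take $t=2$, with $e,v_j$ as in the previous proof. The weights in
\eqref{eq:kernel} equal $v_j^2h_j^{2k+1}$. The kernel arises by letting $\pi$ put
this weight on each member of an orthonormal basis for the range of
$\Pi_j-\Pi_{j-1}$. Then $V=\sum_j(v_jM_j)^2$, which is \eqref{eq:three2}. Let
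$\nu$ be a multiple of Lebesgue measure on $[-1,1]^d$. The $j$th range has
dimension $O(h_j^{-d})$, so
$\|K\|^2_{L_2(\nu^2)}\lesssim\sum_jv_j^4h_j^{4k+2-d}=\sum_jh_j^{e/2}$, which is
\eqref{eq:three3}. The rest of the previous proof applies unchanged.

For the running time, $\Pi_j(x,x')$ vanishes unless $x,x'$ lie in the same cube,
where it is a sum of $O(1)$ products of polynomials. Its contribution to $\hat V$
is thus determined by the sums of these polynomials, and of their squares, over
each sample in each occupied cube. This takes $O(n)$ operations at each of
$O(\log n)$ levels.

\subsection{Proof of Theorem \ref{thm:main}}

The functions $g_{w,b}$ form a VC-subgraph class bounded by 1 on the ball. So
$\E\rho_k(P_n,P)\lesssim n^{-1/2}$ for every $P$ on the ball
\citep[Theorems 2.6.7 and 2.14.1]{vdv1996}. By the triangle and Markov
inequalities, rejecting when $T>Cn^{-1/2}$ detects a separation of order
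$n^{-1/2}$.

Conversely, take $P=\mu$ and $dQ=(1+\kappa n^{-1/2}\mathrm{sign}(x_1))\,d\mu$.
Then $\rho_k(P,Q)\gtrsim\kappa n^{-1/2}$, while the $\chi^2$ divergence of the
data from the null is at most $\exp(\kappa^2)-1$. For small $\kappa$, no test has
both errors at most $\alpha$. This proves the first assertion, and the lower bound
in \eqref{eq:rate} for $d<t(2k+1)$.

For $d\geq t(2k+1)$, combine Theorem \ref{thm:general} with Proposition
\ref{prop:lower}. For a small constant $\kappa$ and large $n$, the average power
of any test of degree $t$ exceeds its size by less than $1-2\alpha$. Hence
$r_t(n)\gtrsim\eps_t(n)$. The upper bound is Proposition \ref{prop:upper}.

\subsection{Proof of Theorem \ref{thm:comp}(a)}

It suffices to achieve error $O(\eps)$ for small $\eps$, with failure probability
$o(1)$, and to treat $O=I$ in \eqref{eq:chart}. Since $k\geq1$, we may round the
data to $O(\log(1/\eps))$ bits. We must maximize
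$|F(\theta)|(1+|u|^2)^{-k/2}$ over $\Theta_0$, where
$$
F(\theta)=\sum_{i=1}^{2n}c_i\,\ell_\theta(z_i)_+^k,\qquad c_i=s_i/n .
$$
Each point defines a hyperplane $\{\theta:\ell_\theta(z_i)=0\}$ in $\R^d$. We use
the cutting lemma \citep{chazelle1990,matousek1991}: for fixed $r$ and a finite
weighted set of hyperplanes, one can divide $\R^d$ in linear time into at most
$C_dr^d$ possibly unbounded simplices, so that the hyperplanes meeting the
interior of any one simplex carry at most a fraction $1/r$ of the weight.

Fix a large constant $r$, and let
$n_j=\lceil\eps^{-2}r^{-2j(k+1)}\log^4(1/\eps)\rceil$. We build a tree. A node at
depth $j$ holds:
\begin{itemize}
\item a convex polytope, contained in an axis-parallel cube of side $2d\,r^{-j}$;
\item a polynomial in $\theta$ of degree at most $k$;
\item a list of terms $c_i\ell_\theta(z_i)_+^k$, with all $|c_i|$ equal and
  $\sum|c_i|\leq2r^{-j}$, such that each $\ell_\theta(z_i)_+^k$ is $O(r^{-jk})$ on
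  the polytope.
\end{itemize}
The polynomial plus the listed terms will approximate $F$ on the polytope. The
root holds $\Theta_0$, the zero polynomial, and all the terms of $F$. Each node is
processed in two steps.

\paragraph{Subsampling.}
If the list has more than $n_j$ terms, replace it by $n_j$ independent draws,
reweighted to preserve $\sum|c_i|$. The terms are Lipschitz in $\theta$, so we may
apply Hoeffding's inequality on a net of mesh $\eps^2$. For any fixed $A$, with
probability at least $1-\eps^A$, the uniform error on the polytope is
$$
O\Big(r^{-j(k+1)}\sqrt{\log(1/\eps)/n_j}+\eps^2\Big)=o\big(\eps/\log(1/\eps)\big).
$$

\paragraph{Cutting.}
Give the hyperplanes of the list equal weights totalling 1. For each axis, add the
hyperplanes that slice the bounding cube into $4r$ equal slabs, each with weight
$1/(4r)$. Take a cutting in which each simplex is crossed by weight at most
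$1/(4r)$. It has at most $C_d'r^d$ simplices, with $C_d'$ independent of $r$. The
children are their full-dimensional intersections with the polytope.

A child is crossed by at most one slicing hyperplane per axis, so it lies in a
cube of side $2d\,r^{-j-1}$. A term whose hyperplane misses the interior of the
child is a polynomial there, and we add it to the inherited polynomial. The other
terms form the child's list. They are at most a fraction $1/r$ of the parent's
list. For each of them, $\ell_\theta(z_i)$ vanishes somewhere in the child, and so
is $O(r^{-j-1})$ throughout. All the invariants are therefore preserved.

\paragraph{Leaves and total cost.}
Stop at the first depth $J$ with $r^{-J(k+1)}\leq\eps$, and discard the lists, at
a cost $O(\eps)$. The tree has $\eps^{-O(1)}$ nodes and depth $O(\log(1/\eps))$.
So with probability $1-o(1)$, each leaf polynomial $q$ is within $O(\eps)$ of $F$
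on its polytope. We maximize $|q|(1+|u|^2)^{-k/2}$ there by bisection on the
value. Each step decides the feasibility of $O(J)$ polynomial inequalities of
bounded degree in $d$ variables, which takes polylogarithmic time
\citep{basu2006}. So does each crossing test above. Up to logarithmic factors,
the time spent after reading the input is at most a constant times
$$
\sum_{j=0}^J(C_d'r^d)^j\,\eps^{-2}r^{-2j(k+1)}
=O\Big(J\,(C_d')^J\big(\eps^{-2}+\eps^{-d/(k+1)}\big)\Big).
$$
For $r$ large enough, $(C_d')^J=O(\eps^{-\delta/2})$. This completes the proof.

\subsection{Proof of Theorem \ref{thm:comp}(b)}

Take a Max-SAT instance with $v$ variables and $m\leq v^A$ clauses. Let
$\mathrm{OPT}$ be the largest fraction of simultaneously satisfiable clauses. We
first express $\mathrm{OPT}$ as the maximum of a sparse trigonometric polynomial,
in the spirit of \citet{plaisted1984}, and then as an RKS distance.

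\paragraph{A trigonometric polynomial.}
A rescaled Chebyshev polynomial of degree $O(\sqrt v\log v)$ equals 1 at 0 and has
magnitude at most $1/(20m)$ on $[1,2v]$. As in \citet{nisan1994}, apply it to the
number of true literals in each clause. Averaging over clauses and subtracting
from 1, we obtain in time $2^{o(v)}$ a multilinear polynomial $\Phi$ of degree
$O(\sqrt v\log v)$. On $\{-1,1\}^v$, it is within $1/(20m)$ of the fraction of
satisfied clauses. On $[-1,1]^v$, its magnitude is largest at a vertex, and its
partial derivatives are bounded by 2.

Divide the variables evenly into $d$ blocks. Store block $i$ in the binary
expansion of $\theta_i/(2\pi)$, in groups of at most $\lceil\log_2v\rceil$ bits,
each followed by the two bits 01. This uses $v/d+o(v)$ positions. The bit in
position $j$ is read by $\mathrm{sign}\sin(2^{j-1}\theta_i)$. The inserted bits
keep the argument at distance at least $c/v$ from $\pi\mathbb Z$. Let $E$ be a
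Fej\'er mean of $\mathrm{sign}\sin$, of sufficiently large degree $v^{O(1)}$. Then
$|E|\leq1$ everywhere, and $E$ is within $1/(40mv)$ of $\mathrm{sign}\sin$ at all
such arguments. Substitute $E(2^{j-1}\theta_i)$ for the corresponding variable of
$\Phi$. The result is a real trigonometric polynomial $\Psi$ on $\R^d$ with
$$
\big|\,\|\Psi\|_\infty-\mathrm{OPT}\,\big|\leq\frac1{10m}.
$$
It has $2^{o(v)}$ terms, its frequencies have norm at most $R=2^{v/d+o(v)}$, and
the sum $W$ of the moduli of its coefficients is at most $2^{o(v)}$.

\paragraph{A pair of distributions.}
Let $\eta=c/(m(1+W))$ for a small constant $c$, and let $\Omega=R/\eta^2$. Write
$\Psi(\theta/\eta)=\sum_\xi a_\xi e^{i\xi^\top\theta}$, where $\xi=(\xi',\xi_d)$
and $|\xi|\leq\eta\Omega$. Set
$$
\lambda_\xi=\Omega+\xi_d,\qquad z_\xi=-\xi'/\lambda_\xi\in\R^{d-1},
$$
so that $|z_\xi|\leq2\eta$. Fix a smooth $\chi:\R\to[0,1]$, supported in
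$[-1/2,1/2]$ and equal to 1 on $[0,1/4]$. Draw $\xi$ with probability $|a_\xi|/W$
and $y$ uniformly from $[-1/2,1/2]$, and put
$$
p=\chi(y)\,\mathrm{Re}\big(a_\xi e^{i\lambda_\xi y}\big)/|a_\xi|\in[-1,1].
$$
A draw from $P$ is the point $(y,z_\xi)$ with probability $p_+$, and the origin
otherwise. A draw from $Q$ is defined in the same way with $(-p)_+$. Since
$g_{w,b}(0)=0$,
$$
W\,\Delta g_{w,b}=\mathrm{Re}\sum_\xi a_\xi\int\chi(y)e^{i\lambda_\xi y}g_{w,b}(y,z_\xi)\,dy .
$$
We may assume $b\leq1$ and, by continuity, $w_1\neq0$. Put
$u=(w_2,\ldots,w_d)/w_1$ and $\beta=b/w_1$. The knot of the integrand is at
$y_\xi=\beta-u^\top z_\xi$. Integrating by parts $k+2$ times shows that the
integral is
$$
k!\,|w_1|^k(\pm i/\lambda_\xi)^{k+1}\chi(y_\xi)e^{i\lambda_\xi y_\xi}+O(\Omega^{-k-2}),
$$
where $\pm$ is the sign of $w_1$. The error is uniform in $w,b$, because the
derivatives of $g_{w,b}$ are uniformly bounded on each side of the knot. Now
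$\lambda_\xi y_\xi=\Omega\beta+\xi^\top(u,\beta)$ and
$\lambda_\xi=\Omega(1+O(\eta))$. As $k\geq1$, we also have
$|w_1|^k|\chi(y_\xi)-\chi(\beta)|=O(\eta)$. Since $\Psi$ is real, summing over
$\xi$ gives
$$
\frac{W\Omega^{k+1}}{k!}\,\Delta g_{w,b}
=|w_1|^k\chi(\beta)\,\Psi\big((u,\beta)/\eta\big)\,
\mathrm{Re}\big[(\pm i)^{k+1}e^{i\Omega\beta}\big]+O(\eta W).
$$
The main term never exceeds $\|\Psi\|_\infty$ in magnitude. To approach this
value, take $w_1>0$ and choose $(u,\beta)\in[0,2\pi\eta]^d$ to maximize
$|\Psi((u,\beta)/\eta)|$. Then increase $\beta$ by at most $\pi/\Omega$ to make
the last factor $\pm1$. This changes the value of $\Psi$ by $O(\eta W)$, while
$\chi(\beta)=1$ and $w_1^k=1-O(\eta^2)$. By the choice of $\eta$,
$$
\bigg|\frac{W\Omega^{k+1}}{k!}\,\rho_k(P,Q)-\mathrm{OPT}\bigg|\leq\frac1{5m}.
$$

\paragraph{The reduction.}
Draw $n=\lceil C(m(1+W)\Omega^{k+1})^2\rceil=2^{(2k+2)v/d+o(v)}$ points from each
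of $P,Q$, working to $O(\log n)$ bits of precision. With probability at least
$0.99$, we have $|T-\rho_k(P,Q)|\lesssim n^{-1/2}$. For large $C$, an
approximation of $T$ within $n^{-1/2}$ then determines $\mathrm{OPT}$ within
$2/(5m)$, and hence exactly. Repetition raises the success probability above
$2/3$.

Sampling takes time $n\,2^{o(v)}$, and $(2k+2)/d<1$. So an algorithm with running
time $O(n^{d/(2k+2)-\delta})$ would solve Max-SAT in time $O(2^{(1-\delta')v})$,
with $\delta'>0$ independent of $A$. This contradicts the hypothesis.

\end{document}
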